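# The Number of Iterations of Iterative Scaling for Bregman Distances

Claude

*Autonomous unpublished manuscript*

**Abstract —** We determine how many iterations the iterative scaling algorithm for Bregman distances needs, as a joint function of the accuracy $\varepsilon$ and the depth $\delta$ of the data inside the positive orthant. For convex functions $f$ of power type, which include the Tsallis and Burg entropies, the number is of exact order $f''(\varepsilon+\delta)\log(2+\delta/\varepsilon)$. Both bounds hold for every constraint matrix, with constants uniform in the data. The same formula is false for the Kullback-Leibler divergence. For fixed data on the boundary we obtain matching bounds without assuming any particular order of growth of $f''$. We also prove that the algorithm converges even when every feasible point is at infinite Bregman distance.

## 1 Introduction

This paper concerns the iterative scaling algorithm of Lafferty, Della Pietra and Della Pietra [10], which minimizes a Bregman distance subject to linear constraints $Ap=b$ and extends the scaling algorithms for log-linear models [6, 7]. The main theorem of [10] says that the iterates converge if the underlying convex function $f$ is finite at zero. It gives no rate, and it excludes the Itakura-Saito distortion. The later convergence theorems in [4, 8] also require a feasible point at finite distance, as does the treatment of the Burg entropy in [3].

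Rates are known for several close relatives. Luo and Tseng [11] proved linear convergence of dual ascent methods when a dual solution exists. Peyré [14] bounds the dual gap of alternating Bregman projections by $O(1/k)$ when the dual iterates are bounded. On the boundary, where there is no dual solution, $O(1/k)$ bounds are known for boosting with exponential and logistic losses [13, 17], and Wang [18] recently established the sharp order $1/k$ for Sinkhorn's algorithm. For mirror descent, Azizian et al. [1] give local upper bounds in terms of a growth exponent of the Bregman distance, under a second-order sufficiency condition. Their one-dimensional examples exhibit the rate $k^{-1/(2-\alpha)}$ for the Tsallis entropy.

A rate for fixed data does not describe what happens near the boundary, where the constants of linear convergence degenerate. Our main result, Theorem 7, resolves this transition. Let $\delta$ be the largest number such that some feasible $p$ has all its coordinates at least $\delta$. For the scale-invariant distances, with $f''(t)=t^{\alpha-2}$ and $\alpha<1$, we show that accuracy $\varepsilon$ takes

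$$\Theta\big((\varepsilon+\delta)^{\alpha-2}\log(2+\delta/\varepsilon)\big)$$

iterations whenever $\varepsilon+\delta$ is small. The lower bound holds for every instance. The constants depend on $A$ and are not explicit, but they are uniform over compact sets of positive vectors $b$. Theorem 8 gives rates for a much larger class of functions, whose second derivatives may grow or oscillate arbitrarily on their way to infinity. Theorem 6 removes the finiteness hypothesis from the theorem of [10]. To our knowledge these results are new, apart from special cases with close precedents above: linear convergence for fixed interior data, and the rates for the Shannon entropy.

The proofs rest on a stability lemma for products of matrices. Applied to the residuals, it shows that the error cannot grow by more than a constant factor. Applied in transposed form, it controls the dual parameters. We then count the steps needed to halve the error, measuring progress by the Bregman distance from a slightly infeasible point.

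## 2 Bregman Distances near the Boundary

Throughout, $f$ is strictly convex and $C^1$ on $(0,\infty)$, with $f'(t)\to-\infty$ as $t\to0$. The value $f(0)=\lim_{t\to 0}f(t)$ may be $+\infty$. We write

$$B_f(x,t)=f(x)-f(t)-f'(t)(x-t),\qquad B_F(p,q)=\sum_{i=1}^r B_f(p_i,q_i),$$

with $B_f(0,0)=0$. Let $\psi$ be the inverse of $f'$ and let $g$ be the convex conjugate of $f$. Then $g'=\psi$ and

$$B_f(x,t)=f(x)+g(f'(t))-xf'(t).\tag{1}$$

Scalar functions act on vectors coordinatewise. We use $\|\cdot\|$ for the maximum norm, and $|\cdot|$ for the Euclidean norm and its operator norm.

**Definition 1** *The function $f$ is regular if it is $C^2$ on $(0,\infty)$, $f''>0$, and $f''(t)\to\infty$ as $t\to0$. A regular $f$ is of power type if $tf''(t)/|f'(t)|$ stays between two positive constants as $t\to0$. For regular $f$ we set*

$$T(\varepsilon)=\int_\varepsilon^1\frac{f''(t)}{t}\,dt .$$

The functions $f_\alpha$ considered in [10] have $f_\alpha''$ proportional to $t^{\alpha-2}$. They are regular for $\alpha\le1$ and of power type for $\alpha<1$. The case $\alpha=0$ gives the Itakura-Saito distortion, and $\alpha=1$ gives the Kullback-Leibler divergence.

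## 3 The Optimization Problem

Let $A$ be a nonnegative $n\times r$ matrix with nonzero columns $a_1,\dots,a_r$, and let $q_0$ be any positive vector. The data are $b=A\tilde p$ with $\tilde p\ge0$. We assume that every $b_j$ is positive. A row with $b_j=0$ forces the coordinates it involves to vanish, and can be deleted together with them. Put

$$\mathcal P=\{p\ge0\mid Ap=b\},\qquad \mathcal Q=\{q>0\mid f'(q)=f'(q_0)+A^\top\lambda\text{ for some }\lambda\in\mathbf R^n\}.$$

**Definition 2** *The depth of $b$ is $\delta=\max_{p\in\mathcal P}\min_i p_i$. Let $Z$ be the set of coordinates that vanish on all of $\mathcal P$, and $S$ its complement. The solution $q_\star$ is the minimizer of $\sum_{i\in S}B_f(p_i,q_{0,i})$ over $\mathcal P$.*

Thus $\delta=0$ exactly when $Z\neq\emptyset$. If some feasible point is at finite distance from $q_0$, then $q_\star$ is the usual Bregman projection. Passing to the face $S$ is a standard device; see [5, 13, 17].

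The minimizer exists by compactness and is unique by strict convexity. It is positive on $S$ because $f'(0+)=-\infty$. Hence there is a Lagrange multiplier $\lambda_\star$ with

$$f'(q_{\star,i})=f'(q_{0,i})+a_i\cdot\lambda_\star\qquad(i\in S).\tag{2}$$

We fix a compact set $\mathcal B\subset(0,\infty)^n$ of feasible data. It may contain data of depth zero. **Unless we say otherwise, $c$ and $C$ denote positive constants that depend only on $f,A,q_0,\mathcal B$.** Choose $R\ge2$ so that $\|q_0\|\le R/2$ and $(b+A\mathbf 1)_j/A_{ji}\le R/2$ whenever $b\in\mathcal B$ and $A_{ji}>0$. Define the decreasing function

$$h(t)=1+f'(R)-f'(t)\ge1,\qquad 0<t\le R.$$

If $f$ is of power type, there is $\nu>0$ such that, for $J\ge1$ and $Jt\le R$,

$$\nu h(t)\le tf''(t)\le h(t)/\nu,\qquad J^{\nu}h(Jt)\le h(t)\le J^{1/\nu}h(Jt).\tag{3}$$

The second pair of inequalities follows from the first by integrating $h'/h$.

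The next lemma uses a sign argument familiar from the theory of scaled projections [15].

**Lemma 3** *Every $q\in\mathcal Q$ satisfies $\|q-q_\star\|\le C|Aq-b|$, where $C$ depends only on $A$.*

*Proof:* The maximum of $\sum_{i\in Z}p_i$ over $\mathcal P$ is zero. By linear programming duality there is $y_0$ with $A^\top y_0\ge\mathbf 1_Z$ and $q_\star\cdot A^\top y_0=b\cdot y_0=0$. In particular $a_i\cdot y_0=0$ on $S$. Let $\lambda$ be a parameter of $q$. By (2), for large $t$ the vectors $A^\top(\lambda-\lambda_\star+ty_0)$ and $q-q_\star$ have the same pattern of signs and zeros.

For each of the finitely many patterns occurring in the range of $A^\top$, fix a representative $A^\top y$ whose nonzero entries have modulus at least one. The appropriate representative gives $\sum_i|q_i-q_{\star,i}|\le y\cdot(Aq-b)$. □

We also need a bound on the size of the dual solution. For the Shannon entropy, related bounds appear in [16].

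**Lemma 4** *Let $b\in\mathcal B$, $0\le\tau\le1$ and $\delta+\tau>0$. The solution $q^\tau$ for the data $b+\tau A\mathbf 1$ belongs to $\mathcal Q$, and*

$$\|q^\tau-q_\star\|\le C\tau,\qquad \|f'(q^\tau)\|\le Ch(\delta+\tau).$$

*Proof:* The new data have a feasible point $p\ge(\delta+\tau)\mathbf 1$. So $q^\tau\in\mathcal Q$ by (2), and the first bound is Lemma 3.

Let $I=\{i\mid q^\tau_i\ge\delta+\tau\}$. No nonzero vector $A^\top y\ge0$ vanishes on $I$, since it would satisfy $q^\tau\cdot A^\top y<p\cdot A^\top y$, whereas $Aq^\tau=Ap$. Therefore

$$x\mapsto\sum_{i\in I}|x_i|+\sum_{i=1}^r\max(x_i,0)$$

is positive on the unit sphere of the range of $A^\top$. There are finitely many sets $I$, so this function is at least $c\|x\|$ on that range. At $x=f'(q^\tau)-f'(q_0)$ its value is at most $Ch(\delta+\tau)$, because $\|q^\tau\|\le R$. □

## 4 The Iterative Scaling Algorithm

Let $A_i^\sharp=\sum_jA_{ji}$, and write $\theta^{(k)}=f'(q^{(k)})$. In these coordinates the algorithm of [10] reads as follows.

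**Algorithm 5 (Iterative Scaling)**

1. *Set $q^{(0)}=q_0$ and $k=0$.*
2. *For each $j$, solve $\phi_j(\gamma_j)=b_j$, where*
$$\phi_j(s)=\sum_{i:\,A_{ji}>0}A_{ji}\,\psi(\theta_i^{(k)}+A_i^\sharp s).$$
3. *Set $\theta^{(k+1)}=\theta^{(k)}+A^\top\gamma$, increase $k$ by one, and return to step 2.*

Each $\phi_j$ increases continuously from $0$ to $\infty$ on its domain, so $\gamma_j$ is well defined. For $A_{ji}>0$, the number $x_{ji}=\psi(\theta_i^{(k)}+A_i^\sharp\gamma_j)$ is at most $b_j/A_{ji}$. Since $\theta_i^{(k+1)}$ is a convex combination of the numbers $f'(x_{ji})$, all iterates are defined, lie in $\mathcal Q$, and are bounded by $R/2$. The error and the number of iterations are

$$e_k=\|q^{(k)}-q_\star\|,\qquad N_b(\varepsilon)=\min\{k\mid e_l\le\varepsilon\text{ for all }l\ge k\}.$$

**Theorem 6** *For every $f$ as in Section 2, finite at zero or not, $q^{(k)}$ converges to $q_\star$. If $B_F(\tilde p,q_0)<\infty$, then $B_F(\tilde p,q^{(k)})$ decreases to $B_F(\tilde p,q_\star)$.*

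**Theorem 7** *Let $f$ be of power type. For all $b\in\mathcal B$ and $\varepsilon>0$ with $\varepsilon+\delta\le c$,*

$$c\,f''(\varepsilon+\delta)\log\Big(2+\frac\delta\varepsilon\Big)\ \le\ N_b(\varepsilon)\ \le\ C f''(\varepsilon+\delta)\log\Big(2+\frac\delta\varepsilon\Big).$$

*The upper bound holds for all $b\in\mathcal B$ and $\varepsilon\le1$.*

**Theorem 8** *Let $f$ be regular.*

1. *For all $b\in\mathcal B$ and $\varepsilon\le1$, we have $N_b(\varepsilon)\le Ch(c(\varepsilon+\delta))/\varepsilon$.*
2. *Fix $b$, allow the constants to depend on it, and let $\varepsilon$ be small. If $\delta>0$, then $N_b(\varepsilon)\le C\log(1/\varepsilon)$. If $\delta=0$, then*
$$c\,T(\varepsilon)\le N_b(\varepsilon)\le C\,T(c\varepsilon).$$

For the Itakura-Saito distortion, Theorem 7 says that the error falls like $k^{-1/2}$ for about $\delta^{-2}$ steps, and then like $\delta\exp(-\Theta(\delta^2k))$. By Theorem 8, the rate on the boundary is governed by $f$ alone, with the constraints entering only through the constants. For example, $f''(t)=e^{1/t}/t$ gives the rate $1/\log k$.

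The power type hypothesis cannot be omitted from Theorem 7. Take $f'=\log$, $q_0=\mathbf 1$, and

$$A=\begin{pmatrix}1&3&5&5\\3&2&2&0\\3&2&0&2\end{pmatrix},\qquad \tilde p=(1,\ t,\ 2t^2,\ t^2/2),\qquad 0<t\le1 .$$

These data lie in a compact subset of $(0,\infty)^3$. The kernel of $A$ is spanned by $(2,-4,1,1)$. It follows that $q_\star=\tilde p$ and $\delta\ge t/5$. All column sums equal 7, so $v_k=\log(q_3^{(k)}/q_4^{(k)})$ satisfies

$$v_{k+1}=v_k+\frac27\log\frac{b_2}{b_3}-\frac27\log\frac{(Aq^{(k)})_2}{(Aq^{(k)})_3}.$$

The first logarithm is at most $t^2$, and the second lies between $0$ and $v_k$. Hence $v_k\le kt^2$. Accuracy $t^2/4$ requires $v_k\ge\log2$, so $N_b(t^2/4)\ge t^{-2}\log2$. The formula of Theorem 7 would give $O(t^{-1}\log(1/t))$.

## 5 Convergence

Define

$$\Phi(q)=\sum_i\big(g(f'(q_i))-q_{\star,i}f'(q_i)\big),\qquad d_k=\Phi(q^{(k)})-\Phi(q^{(k+1)}),\qquad s_k=\|\theta^{(k+1)}-\theta^{(k)}\|.$$

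When $f(0)=\infty$ and $\delta=0$, the function $\Phi$ is unbounded below on $\mathcal Q$, so its decrease alone does not prove convergence. We compare the iterates with points $p$ close to $q_\star$ instead. If all $f(p_i)$ are finite, (1) gives

$$B_F(p,q^{(k)})-B_F(p,q^{(k+1)})=d_k+(p-q_\star)\cdot(\theta^{(k+1)}-\theta^{(k)})\ge d_k-r\|p-q_\star\|s_k.\tag{4}$$

**Lemma 9** *We have $d_k\ge0$, and the following hold uniformly in $k$ and $b\in\mathcal B$.*

1. *As $e_k\to0$, also $\gamma\to0$ and $e_{k+1}\to0$.*
2. *For each $\varepsilon>0$ there is $\kappa>0$ such that $e_k\ge\varepsilon$ implies $d_k\ge\kappa(1+s_k)$.*
3. *For each $\varepsilon>0$, the first time at which $e_k<\varepsilon$ is bounded.*

*Moreover, $\liminf_k e_k=0$ for each $b$.*

*Proof:* Jensen's inequality for $g$, with weights $A_{ji}/A_i^\sharp$, yields the auxiliary function bound of [10]:

$$d_k\ge\sum_j\int_0^{\gamma_j}(b_j-\phi_j(s))\,ds.\tag{5}$$

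Every integral is nonnegative. Since $\sum_iA_{ji}x_{ji}=b_j\ge c$, each row has some $x_{ji}\in[c,R]$. All terms of $\phi_j$ are strictly increasing. By compactness, for each $\sigma>0$ there is therefore $\beta>0$ such that

$$|\phi_j(s)-b_j|\ge\beta\quad\text{whenever $s$ lies between $0$ and $\gamma_j$ and }|s-\gamma_j|\ge\sigma.\tag{6}$$

Taking $s=0$ shows that $\gamma\to0$ as $e_k\to0$. Part 1 follows because $\psi$ is uniformly continuous on $(-\infty,f'(R)]$.

If $e_k\ge\varepsilon$, Lemma 3 and the same uniform continuity give $\|\gamma\|\ge2\sigma$ for some $\sigma=\sigma(\varepsilon)>0$. Then (5) and (6) give $d_k\ge\beta\|\gamma\|/2$, which proves part 2.

Finally take $p=q_\star+\min(1,\kappa/r)\mathbf 1$ in (4). Each step with $e_k\ge\varepsilon$ lowers the nonnegative quantity $B_F(p,q^{(k)})$ by at least $\kappa$. An unbroken run of such steps must therefore end. Since $B_F(p,q_0)$ is bounded over $\mathcal B$, the initial run has bounded length. □

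*Proof of Theorem 6:* Fix $b$. Arrange the coordinates of $q$ indexed by $Z$ as $q_{[1]}\ge\dots\ge q_{[z]}$, where $z=|Z|$, and put $q_{[z+1]}=0$. Let $G=g\circ f'$, a strictly increasing function, and set

$$H(q)=\sum_{i\in S}B_f(q_{\star,i},q_i),\qquad \Phi_m(q)=H(q)+\sum_{l=1}^mG(q_{[l]})\qquad(0\le m\le z).$$

Then $\Phi_z-\Phi$ is constant. One step changes each $f'(q_{[l]})$ by at most $s_k$, so convexity of $g$ gives

$$\Phi_m(q^{(k+1)})-\Phi_m(q^{(k)})\le-d_k+r\,q^{(k)}_{[m+1]}s_k.\tag{7}$$

We argue by downward induction on $m$. Suppose $q^{(k)}_{[m+1]}\to0$, which is trivially true for $m=z$. By (7) and Lemma 9(2), for each $\varepsilon>0$ only finitely many steps with $e_k\ge\varepsilon$ increase $\Phi_m$.

Mark the time $k+1$ whenever step $k$ increases $\Phi_m$. Also mark an infinite sequence of times along which the error tends to zero. By Lemma 9(1), the error tends to zero along all marked times. If $k'$ is the last marked time not exceeding $k$, then $k'\to\infty$ and $\Phi_m(q^{(k)})\le\Phi_m(q^{(k')})$. For $m\ge1$ this implies

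$$mG(q^{(k)}_{[m]})\le mG(e_{k'})+o(1).$$

As $G$ is strictly increasing and $e_{k'}\to0$, we obtain $q^{(k)}_{[m]}\to0$. For $m=0$ we obtain $H(q^{(k)})\to0$. Thus $q^{(k)}\to q_\star$.

In the finite case, monotonicity is the equality in (4) with $p=\tilde p$, since $A(\tilde p-q_\star)=0$. The limit follows by continuity, using $B_f(0,t)\to0$ as $t\to0$ when $f(0)<\infty$. □

## 6 Stability

The derivatives of $\psi$ at different coordinates can have very different sizes, and they change with time. The next lemma is insensitive to both. It is in the spirit of the perceptron cycling theorem [2] and of the bounds for unrestricted products of projections in [9, 12]. The form we need allows an arbitrary small multiplicative error at every step.

**Lemma 10** *Let $A$ be a real matrix with nonzero columns $a_i$. There is $\eta>0$ such that every finite product of matrices*

$$I-AWA^\top(I+E),\qquad W\ge0\text{ diagonal},\quad |AWA^\top|\le\tfrac32,\quad |E|\le\eta,$$

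*has norm at most $2$. Here $W$ and $E$ may vary from factor to factor. One value of $\eta$ serves for all matrices $DA$ with $D$ in a compact set of positive diagonal matrices.*

*Proof:* Call a subspace $L$ a *flat* if it is spanned by a set of columns, possibly empty. Let $P_L$ be the orthogonal projection onto $L$, and $Q_L=I-P_L$. The constants in this proof depend only on the size of $A$, an upper bound for the $|a_i|$, and a lower bound for the nonzero $|Q_La_i|$. This gives the last assertion. Note that $W_i\le3/(2|a_i|^2)\le C$.

For a large constant $\Gamma$, put $\sigma_0=0$ and $\sigma_{d+1}=\Gamma(\sigma_d+\eta^2)$. Once $\Gamma$ is chosen, take $\eta$ so small that $\sigma_n\le3/4$. The set

$$\mathcal K=\{v\mid |Q_Lv|^2\le1-\sigma_{\dim L}\text{ for every flat }L\}$$

lies between the balls of radii $1/2$ and $1$. It suffices to show that each factor maps $\mathcal K$ into itself.

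Let $v\in\mathcal K$. Its image is $v'=v-\sum_iW_it_ia_i$, where $t_i=a_i\cdot(v+Ev)$. For a flat $L$, write $u=Q_Lv$ and $u'=Q_Lv'$. Since $|AW^{1/2}|^2\le3/2$,

$$|u'|^2\le|u|^2-\sum_{a_i\notin L}W_it_i\big(2a_i\cdot u-\tfrac32t_i\big).\tag{8}$$

For $L=\{0\}$, each summand is at least $W_i\big(t_i^2/4-4(a_i\cdot Ev)^2\big)$. Hence

$$|v'|^2\le|v|^2-\tfrac16|v'-v|^2+C\eta^2.\tag{9}$$

Suppose that $|u'|^2>1-\sigma_d$ for some flat $L$ of dimension $d$, and put $\zeta=\sigma_d+\eta^2$. By (9),

$$|P_Lv'|^2+\tfrac16|v'-v|^2+(1-|v|^2)\le C\zeta .$$

The three terms are nonnegative. So $|P_Lv|^2\le C\zeta$, and consequently

$$|u|^2\ge1-C\zeta,\qquad (t_i-a_i\cdot u)^2\le C\zeta .$$

For $a_i\notin L$, the constraint on $v$ at the flat $L'=L+\mathbf Ra_i$ gives

$$\frac{(a_i\cdot u)^2}{|Q_La_i|^2}=|u|^2-|Q_{L'}v|^2\ge\sigma_{d+1}-C\zeta=(\Gamma-C)\zeta .$$

If $\Gamma$ is large enough, then $t_i/(a_i\cdot u)\in[2/3,4/3]$ for all such $i$. Every summand in (8) is then nonnegative. Thus $|u'|^2\le|u|^2\le1-\sigma_d$, a contradiction. □

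**Lemma 11** *Let $f$ be regular. There are $k_0$ and $K\geq 1$ such that, for all $b\in\mathcal B$ and $l\ge k\ge k_0$:*

1. *$e_k\le1/2$, $d_k\ge ce_k^2$ and $s_k\le Ce_k$;*
2. *$e_l\le Ke_k$;*
3. *if $\delta>0$ and $\theta_\star=f'(q_\star)$, then $\|\theta^{(l)}-\theta_\star\|\le C\|\theta^{(k)}-\theta_\star\|$;*
4. *$\|\theta^{(l)}\|\le Ch(c(\delta+e_l))$.*

*Also $\|\theta^{(k)}\|\le C$ for $k\le k_0$.*

*Proof:* The function $w=1/f''$, with $w(0)=0$, is uniformly continuous on $[0,R]$, and $\psi'=w\circ\psi$. Let $W_\star=\operatorname{diag}w(q_\star)$, and let $M$ be the diagonal matrix with entries

$$M_j=\sum_iA_{ji}A_i^\sharp\,w(q_{\star,i}).$$

Since $b_j\ge c$, each row involves a coordinate with $q_{\star,i}\ge c$. Therefore $c\le M_j\le C$. By Cauchy-Schwarz, $(a_i\cdot y)^2\le A_i^\sharp\sum_jA_{ji}y_j^2$. So $\bar A=M^{-1/2}A$ satisfies $|\bar AW_\star\bar A^\top|\le1$. Take $\eta$ from Lemma 10, valid for all these matrices $\bar A$.

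Below, $o(1)$ refers to $e_k\to0$ and is uniform over $\mathcal B$. Put $\rho_k=M^{-1/2}(Aq^{(k)}-b)$, so that $ce_k\le|\rho_k|\le Ce_k$. By Lemma 9(1), $\phi_j'=M_j+o(1)$ between $0$ and $\gamma_j$. Thus

$$M^{1/2}\gamma=-(I+E_k)\rho_k,\qquad |E_k|=o(1).\tag{10}$$

Together with (5), this proves the estimates of part 1 when $e_k$ is small. The mean value theorem gives $q^{(k+1)}-q^{(k)}=W_kA^\top\gamma$, where $W_k=W_\star+o(1)$ is diagonal and nonnegative. Hence

$$\rho_{k+1}=\big(I-\bar AW_k\bar A^\top(I+E_k)\big)\rho_k .$$

For a sufficiently small constant $\varepsilon_1\le1/2$, Lemma 10 shows that $e_l\le Ke_k$ provided $e_k,\dots,e_{l-1}\le\varepsilon_1$. By induction, once the error is at most $\varepsilon_1/K$, it never again exceeds $\varepsilon_1$. By Lemma 9(3), this happens before a time $k_0$ independent of $b$. Parts 1 and 2 follow. The first $k_0$ iterates depend continuously on $b\in\mathcal B$, which gives the final assertion of the lemma.

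For parts 3 and 4, take $q^\tau$ from Lemma 4 and a small constant $c_0$. We claim that

$$\|\theta^{(l)}-f'(q^\tau)\|\le C\|\theta^{(k)}-f'(q^\tau)\|\quad\text{if }\tau\le c_0e_m\text{ for }k\le m<l.\tag{11}$$

Let $v_k$ be the least-norm solution of $\bar A^\top v_k=\theta^{(k)}-f'(q^\tau)$, and define $v_{m+1}=v_m-(I+E_m)\rho_m$. By (10), $\bar A^\top v_m=\theta^{(m)}-f'(q^\tau)$ for all $m\ge k$. The mean value theorem gives

$$\rho_m':=\bar A(q^{(m)}-q^\tau)=\bar AW_m'\bar A^\top v_m .$$

Here $W'_m$ is diagonal and nonnegative, and $W_m'=W_\star+o(1)$ because $\|q^\tau-q_\star\|\le Ce_m$.

Now $|\rho_m-\rho_m'|\le C\tau\le Cc_0|\rho_m|$. For small $c_0$ we can thus write $\rho_m=(I+X_m)\rho_m'$, with $X_m$ of rank at most one and $|X_m|\le Cc_0$. If $c_0$ and $\varepsilon_1$ were chosen small enough, then

$$v_{m+1}=\big(I-(I+E_m')\bar AW_m'\bar A^\top\big)v_m,\qquad |E_m'|\le\eta,\quad |\bar AW_m'\bar A^\top|\le\tfrac32 .$$

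These factors are transposes of those in Lemma 10. Hence $|v_l|\le2|v_k|$, which proves (11).

Part 3 is the case $\tau=0$. For part 4 take $k=k_0$ and $\tau=c_0e_l/K$, which is allowed by part 2, and apply Lemma 4. We have $\delta+\tau>0$, since $e_l>0$ whenever $\delta=0$. □

## 7 Counting the Iterations

From now on $f$ is regular.

**Lemma 12** *There is $c_1\in(0,1)$ with the following property. Suppose $k\ge k_0$ and $t<e_k\le2t$. For each $i$, let $p_i$ be the point of $[q_{\star,i}-c_1t,\ q_{\star,i}+c_1t]$ nearest to $q_i^{(k)}$. Then the number of further steps until the error is at most $t$ does not exceed*

$$\frac Ct\sum_i\big|f'(p_i)-\theta_i^{(k)}\big|.\tag{12}$$

*Proof:* The vector $p$ is positive. As long as $e_l>t$, (4) and Lemma 11(1) show that $B_F(p,q^{(l)})$ drops in each step by at least $ce_l^2-Cc_1te_l$. This is at least $ct^2/2$ if $c_1$ is small. The initial value is at most $2t\sum_i|f'(p_i)-\theta_i^{(k)}|$, because $B_f(x,y)\le(x-y)(f'(x)-f'(y))$. □

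Starting from any time $k\ge k_0$, call the time between the first passage of the error to at most $2t$ and its first passage to at most $t$ the *cost of level $t$*. This cost is either zero or bounded by (12). By Lemma 11(2), $N_b(K\varepsilon)$ is at most $k_0$ plus the total cost of the levels $t=\varepsilon,2\varepsilon,4\varepsilon,\dots$ below $1/2$.

*Proof of Theorem 8:* In Lemma 12 we have $p_i\ge\min(q_i^{(k)},\,q_{\star,i}+c_1t)$. If $\delta>0$, Lemma 4 gives $h(q_{\star,i})\le Ch(\delta)$. Together with Lemma 11(4), these facts imply

$$\max\big(h(q_i^{(k)}),h(p_i)\big)\le Ch(c(t+\delta)).\tag{13}$$

Level $t$ therefore costs at most $Ch(c(t+\delta))/t$. Summing over the levels proves part 1.

For the rest of this proof, fix $b$ and let the constants depend on it. For small $t$, the coordinates in $S$ contribute at most $C$ to (12). This settles the case $\delta>0$. If $\delta=0$, a small level $t$ costs at most

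$$C+\frac Ct\int_{c_1t}^{2t}f''(x)\,dx\le C\int_{c_1t}^{2t}\frac{f''(x)}x\,dx .$$

These intervals have bounded overlap, and the remaining levels have bounded total cost. Hence $N_b(K\varepsilon)\le C+CT(c_1\varepsilon)$, which gives the upper bound.

For the lower bound put $\mu_k=\max_{i\in Z}q_i^{(k)}$ and $H_k=H(q^{(k)})$. For large $k$, the quantities $e_k^2$ and $H_k+\mu_k^2$ are comparable. By (7) with $m=0$,

$$H_{k+1}\le H_k-ce_k^2+C\mu_ke_k\le H_k-\tfrac c2e_k^2+C\mu_k^2 .$$

So there are $\sigma<1$ and $\Lambda>0$ such that

$$H_{k+1}\le\sigma\max(H_k,\Lambda\mu_k^2).$$

If $H_k>\Lambda\mu_k^2$ held for all large $k$, the errors would decay geometrically. Then $\sum s_k<\infty$, contradicting $f'(\mu_k)\to-\infty$. Thus $H_k\le\Lambda\mu_k^2$ at arbitrarily large times, and at such a time $e_k\le C\mu_k$.

Since $f''(t)\to\infty$ at zero, we have $|\mu_{k+1}-\mu_k|=o(s_k)=o(e_k)$. At a sufficiently late time of the above kind, this gives $H_{k+1}\le\sigma\Lambda\mu_k^2\le\Lambda\mu_{k+1}^2$. By induction, $e_k\le C\mu_k$ for all large $k$, and $\mu_{k+1}/\mu_k\to1$. It follows that

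$$|T(\mu_{k+1})-T(\mu_k)|\le\frac{s_k}{\min(\mu_k,\mu_{k+1})}\le C .$$

Hence $T(\mu_k)\le Ck$ for large $k$. At $k=N_b(\varepsilon)$ we have $\mu_k\le\varepsilon$, so $T(\varepsilon)\le CN_b(\varepsilon)$. □

*Proof of Theorem 7:* We use (3) throughout.

*The upper bound.* By (3) and (13), both $q_i^{(k)}$ and $p_i$ are at least $c(t+\delta)$. So (12) is at most $Cf''(t+\delta)$. For $t\geq\varepsilon$ this is at most $Ch(\varepsilon+\delta)/(t+\delta)$. The bound now follows from

$$\sum_{j\ge0}\frac1{2^j\varepsilon+\delta}\le\frac{C\log(2+\delta/\varepsilon)}{\varepsilon+\delta}.$$

Replacing $\varepsilon$ by $\varepsilon/K$ changes only the constant.

*The lower bound without the logarithm.* Theorem 8(1) gives $N_b(x)\le Cf''(x)$ for $0<x\le R$. Thus, for all $m$ and all $0<t\le R$,

$$\sum_{k<m}e_k\le mt+\int_t^RN_b(x)\,dx\le mt+Ch(t).$$

By Lemma 11,

$$\|\theta^{(m)}\|\le C(mt+h(t)).\tag{14}$$

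Some coordinate of $q_\star$ is at most $\delta$. At $m=N_b(\varepsilon)$ the same coordinate of $q^{(m)}$ is at most $\varepsilon+\delta$. Hence $h(\varepsilon+\delta)\le C(mt+h(t))$. Take $t$ to be a constant multiple of $\varepsilon+\delta$, large enough that $Ch(t)\le h(\varepsilon+\delta)/2$. We conclude that

$$N_b(\varepsilon)\ge cf''(\varepsilon+\delta).$$

This proves the lower bound whenever $\delta/\varepsilon$ is bounded by a fixed constant.

*The logarithm.* It remains to treat $0<\varepsilon\le c\delta$. We shall find a time scale $\ell$ on which every coordinate is either much faster or much slower than $\ell$, and deduce that the dual error at most halves in $\ell$ steps.

Let $J\ge2$ be a large constant. Until the last sentence of the proof, $c$ and $C$ do not depend on $J$. Assume $\delta$ is small enough that $J^{2r+3}\delta\le1$. One of the $r+1$ disjoint intervals $(J^{2m-1}\delta,J^{2m+1}\delta)$, $1\le m\le r+1$, contains no coordinate of $q_\star$. So there is $u\in[J^2\delta,J^{2r+2}\delta]$ such that every coordinate is either *low*, meaning $q_{\star,i}\le u/J$, or *high*, meaning $q_{\star,i}\ge Ju$. Put

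$$\ell=\lceil f''(u)\rceil,\qquad k_1=\max(k_0,N_b(u/J)),\qquad D_k=\|\theta^{(k)}-\theta_\star\|.$$

From time $k_1$ on, the low coordinates stay in $(0,2u/J]$, where $f''\ge cJ\ell$. The high coordinates stay in $[Ju/2,R]$, where $f''\le C\ell/J$.

Fix $k\ge k_1$ with $D_k>0$. By Lemma 11(3), $D_l\le CD_k$ for all $l\ge k$. Every low coordinate therefore satisfies

$$|q_i^{(l)}-q_{\star,i}|\le c_1t_0\quad(l\ge k),\qquad\text{where }t_0=\frac{CD_k}{J\ell}.$$

At levels $t\ge t_0$ the low coordinates contribute nothing to (12). Each high coordinate contributes at most $C\min(\ell/J,\,D_k/t)$. Starting at time $k$, the levels $2^jt_0$, $j\ge0$, thus have total cost at most

$$C\sum_{j\ge0}\min\big(\ell/J,\ 2^{-j}J\ell\big)\le C\ell\,\frac{\log J}J\le\ell,$$

if $J$ is large. By Lemma 11(2), $e_l\le Kt_0$ for all $l\ge k+\ell$. Since $s_l\le Ce_l$, for large $J$ we get

$$|D_{k+2\ell}-D_{k+\ell}|\le C\ell t_0\le CD_k/J\le D_k/4 .$$

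Consequently,

$$D_{k+\ell}\ge D_k/2\quad\text{implies}\quad D_{k+2\ell}\ge D_{k+\ell}/2.\tag{15}$$

To start the induction, note that $k_1+\ell\le Cf''(u/J)$. By (14) with $t=u/J\ge J\delta$,

$$\|\theta^{(m)}\|\le Ch(J\delta)\le CJ^{-\nu}h(\delta)\qquad(m\le k_1+\ell).$$

On the other hand, $\|\theta_\star\|\ge h(\delta)/2$ for small $\delta$. For large $J$, both $D_{k_1}$ and $D_{k_1+\ell}$ therefore lie between $\frac23\|\theta_\star\|$ and $\frac43\|\theta_\star\|$. Repeated use of (15) gives

$$D_{k_1+j\ell}\ge c\,2^{-j}h(\delta)\qquad(j\ge0).$$

By Lemma 4, Lemma 11(4) and (3), all coordinates of $q_\star$ and of $q^{(k)}$, $k\ge k_0$, are at least $c\delta$. Hence $D_k\le Cf''(\delta)e_k$, and so

$$e_{k_1+j\ell}\ge c\,2^{-j}\delta\qquad(j\ge0).$$

Thus $N_b(\varepsilon)\ge c\,\ell\log(\delta/\varepsilon)$ once $\varepsilon/\delta$ is below a small constant. With $J$ now fixed we have $\ell\ge cf''(\varepsilon+\delta)$, and the theorem follows. □

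## References

[1] W. Azizian, F. Iutzeler, J. Malick, and P. Mertikopoulos, "The rate of convergence of Bregman proximal methods: local geometry vs. regularity vs. sharpness," arXiv:2211.08043.

[2] H.D. Block and S.A. Levin, "On the boundedness of an iterative procedure for solving a system of linear inequalities," *Proc. Amer. Math. Soc.*, **26**, 229–235, 1970.

[3] Y. Censor and A. Lent, "Optimization of 'log x' entropy over linear equality constraints," *SIAM J. Control Optim.*, **25**, 921–933, 1987.

[4] M. Collins, R.E. Schapire, and Y. Singer, "Logistic regression, AdaBoost and Bregman distances," *Machine Learning*, **48**, 253–285, 2002.

[5] I. Csiszár and F. Matúš, "Generalized minimizers of convex integral functionals, Bregman distance, Pythagorean identities," *Kybernetika*, **48**, 637–689, 2012.

[6] J. Darroch and D. Ratcliff, "Generalized iterative scaling for log-linear models," *Ann. Math. Statist.*, **43**, 1470–1480, 1972.

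[7] S. Della Pietra, V. Della Pietra, and J. Lafferty, "Inducing features of random fields," *IEEE Trans. Pattern Analysis and Machine Intell.*, **19**, 380–393, 1997.

[8] S. Della Pietra, V. Della Pietra, and J. Lafferty, "Duality and auxiliary functions for Bregman distances," Technical Report CMU-CS-01-109, Carnegie Mellon University, 2001.

[9] C.S. Güntürk and N.T. Thao, "Unrestricted iterations of relaxed projections in Hilbert space: regularization, absolute convergence, and statistics of displacements," preprint, 2019.

[10] J. Lafferty, S. Della Pietra, and V. Della Pietra, "Statistical learning algorithms based on Bregman distances," *Proc. Canadian Workshop on Information Theory*, 1997.

[11] Z.-Q. Luo and P. Tseng, "On the convergence rate of dual ascent methods for linearly constrained convex minimization," *Math. Oper. Res.*, **18**, 846–867, 1993.

[12] R. Meshulam, "On products of contractions," *Discrete Math.*, **154**, 307–310, 1996.

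[13] I. Mukherjee, C. Rudin, and R.E. Schapire, "The rate of convergence of AdaBoost," *J. Mach. Learn. Res.*, **14**, 2315–2347, 2013.

[14] G. Peyré, "Robust sublinear convergence rates for iterative Bregman projections," arXiv:2602.01372, 2026.

[15] G.W. Stewart, "On scaled projections and pseudoinverses," *Linear Algebra Appl.*, **112**, 189–193, 1989.

[16] D. Straszak and N.K. Vishnoi, "Maximum entropy distributions: bit complexity and stability," *Proc. Conference on Learning Theory*, 2019.

[17] M. Telgarsky, "A primal-dual convergence analysis of boosting," *J. Mach. Learn. Res.*, **13**, 561–606, 2012.

[18] G. Wang, "Sharp $O(1/k)$ convergence rate for the Sinkhorn algorithm via a local analysis," arXiv:2606.28973, 2026.
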